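# Funnel control for differential-algebraic systems without a gain condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tracking with prescribed performance for nonlinear functional differential-algebraic systems with truncated vector relative degree. The funnel controller of Berger, Lê and Reis needs a global bound on a partial derivative of the algebraic constraint, a gain exceeding this bound, and consistent initial values. We remove all three requirements without measuring further signals. The new controller contains an infinite bank of first-order filters whose frequency response is unbounded, but may grow arbitrarily slowly. We assume bounded-input, bounded-output internal dynamics, a high-gain property of the differential part, and a continuous constraint whose solution sets in the input are nonempty, convex and locally bounded. If outputs are to be continuous, an unbounded response is unavoidable: every causal controller with finite instantaneous gain fails for some system of the original class. For Lipschitz constraints and design data, and consistent initial values, a finite, system-dependent number of filters suffices.

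**Keywords** adaptive control · differential-algebraic equations · funnel control · impasse points · Volterra equations

**Mathematics Subject Classification** 34A09 · 45D05 · 93C10 · 93C23 · 93C40

## 1 Introduction

Funnel control goes back to Ilchmann, Ryan and Sangwin [11]. It keeps the tracking error within prescribed bounds and relies only on structural properties of the system. The survey [5] describes the theory and its applications.

For differential-algebraic equations (DAEs), quantitative knowledge of the system is usually needed as well. Berger, Lê and Reis [6] treat systems with *truncated vector relative degree* $(r_1,\dots,r_q,0,\dots,0)$. The first $q$ outputs obey differential equations of orders $r_i$. The remaining outputs $y_{II}$ are subject to a constraint

$$0=f_2(\mathbf y)+f_3(d_3,T_2y)+\Gamma_{II}(d_4,T_2y)\,u_I+f_4(d_5,T_2y)\,u_{II},\qquad f_4\ge\alpha>0, \tag{1.1}$$

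where $\mathbf y$ collects the outputs and their measured derivatives. The main result [6, Thm. 4.3] requires a gain parameter with

$$\hat k>\alpha^{-1}\sup\|\partial f_2/\partial y_{II}\|. \tag{1.2}$$

Hence the supremum must be finite, and the designer must know a bound for it. The initial value must also satisfy the closed-loop constraint, which depends on both the system and the controller. Conditions of type (1.2) appear in the earlier works [1, 2, 3] too. To our knowledge, they have not been removed for this class since.

We first show that (1.2) reflects an obstruction for all controllers with finite instantaneous gain, in particular for finite-dimensional ones with continuous right-hand sides. For each of them, some system from [6] has no global continuous closed-loop solution (Theorem 2.2). We then construct a controller with infinite instantaneous gain which achieves funnel tracking for every system from [6] (Theorem 4.3). It uses the same measurements, and it needs neither (1.2), nor finiteness of the supremum, nor consistency. It also admits nondifferentiable constraints, dead zones, unknown control directions and funnels that shrink to zero. Under Lipschitz and consistency assumptions, every sufficiently long finite truncation works for a given system (Theorem 4.4).

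Several ingredients are known. In the differential channels we adapt the recursion and the high-gain property of Berger, Ilchmann and Ryan [4]. Breakdown of DAE solutions at impasse points is classical [9], and so is regularization by parasitic elements [15] or derivative feedback [8]. Our filter bank is a general fractional derivative in the sense of Kochubei [12], written in diffusive form [14]. In funnel control, filters have been used to avoid output derivatives, see e.g. [16]. What is new here is that an arbitrarily weak fractional derivative replaces (1.2), and that no controller with finite instantaneous gain can do so.

### 1.1 Nomenclature

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the open unit ball of the space at hand. The spaces $C^k$, $L^p$ and $W^{k,p}$ are the usual ones, and $(a*b)(t)=\int_0^ta(t-s)b(s)\,ds$. In every dimension we set

$$\gamma(w)=\frac{w}{1-\|w\|^2},\qquad w\in\mathbb B.$$

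Since $\gamma'(w)\ge I$, we have $\langle a-b,\gamma(a)-\gamma(b)\rangle\ge\|a-b\|^2$ on $\mathbb B$.

## 2 Algebraic constraints and the instantaneous gain

The obstruction is already visible for the systems

$$0=f_2(y(t))+d(t)+u(t),\qquad y(0)=0\in\mathbb R^m, \tag{2.1}$$

with reference signal zero. They belong to the class of [6], with $q=0$ and $\alpha=1$, if $f_2\in C^1$ has a bounded derivative and $d\in W^{1,\infty}$.

### 2.1 Controllers with finite instantaneous gain

**Definition 2.1.** A *causal controller* is a map $\mathcal K$ from a set of continuous outputs with $y(0)=0$ to input functions, such that $\mathcal K(y)(t)$ depends only on $y|_{[0,t]}$. In particular, $u^0=\mathcal K(y)(0)$ is independent of $y$. The *instantaneous gain* of $\mathcal K$ is the infimum of all $K>0$ for which there are $\delta,\tau>0$ with

$$t\le\tau,\quad \|y|_{[0,t]}\|_\infty\le\delta\quad\Longrightarrow\quad\|\mathcal K(y)(t)-u^0\|\le K\delta. \tag{2.2}$$

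It is infinite if no such $K$ exists.

**Theorem 2.2.** *Let the instantaneous gain of $\mathcal K$ be smaller than $L<\infty$. Then there are a smooth $f_2$ with $\|f_2'\|\le L$, a smooth $d\in W^{1,\infty}$ and $\tau>0$ such that $f_2(0)+d(0)+u^0=0$, but no continuous $y$ solves (2.1) with $u=\mathcal K(y)$ almost everywhere on $[0,\tau]$.*

*Proof.* Choose $K<L$ and $\delta,\tau$ as in (2.2). Let $\phi(s)=L(\sqrt{s^2+\varepsilon^2}-\varepsilon)$, with $\varepsilon>0$ so small that $\phi(\delta)>K\delta$. For a unit vector $a$, set

$$f_2(y)=\phi(\|y\|)\,a,\qquad d(t)=-u^0+\beta(t)a,\qquad\beta(t)=L\delta\sin^2\frac{\pi t}{2\tau}.$$

These functions have the stated regularity, and $f_2(0)+d(0)+u^0=0$.

Suppose that $y$ is a continuous solution on $[0,\tau]$. Let $t_1>0$ be the first time at which $\|y\|=\delta$, or $t_1=\tau$ if there is none. Then

$$\phi(\|y(t)\|)+\beta(t)=\|u(t)-u^0\|\le K\delta$$

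for almost all $t\le t_1$. By continuity, the left-hand side is at most $K\delta$ at $t_1$. But both summands are nonnegative, and one of them exceeds $K\delta$ at $t_1$. ∎

**Remark 2.3.**

a) Consider a controller $\dot z=A(t,z,y)$, $z(0)=z^0$, $u=B(t,z,y)$, with $A$ and $B$ bounded near $(0,z^0,0)$. While $y$ is small, $z$ stays near $z^0$ for a uniform short time. So the instantaneous gain is finite, and no gain adaptation of this form works for all systems (2.1).

b) The controller $u=-\hat ky/(1-\varphi^2\|y\|^2)$ of [6] has instantaneous gain at most $\hat k$. Hence (1.2) cannot be weakened by a factor smaller than one.

### 2.2 Filter banks

**Definition 2.4.** A *filter bank* is an empty, finite or infinite sequence of pairs $(c_\nu,\lambda_\nu)$ with $c_\nu>0$, $0<\lambda_1<\lambda_2<\cdots$ and $\sum_\nu c_\nu/\lambda_\nu<\infty$. Its *total gain* is $c=\sum_\nu c_\nu\in[0,\infty]$. For a continuous function $w$, the filter states are given by

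$$\dot z_\nu=\lambda_\nu(w-z_\nu),\qquad z_\nu(0)=w(0).$$

For $v\in L^\infty_{\rm loc}$ we write $v=\mathcal Dw=\sum_\nu c_\nu(w-z_\nu)$ if, for all $t$,

$$\int_0^tv(s)\,ds=\sum_\nu c_\nu\int_0^t\big(w(s)-z_\nu(s)\big)\,ds. \tag{2.3}$$

The $\nu$-th term in (2.3) equals $(c_\nu/\lambda_\nu)(z_\nu(t)-w(0))$. Hence the series converges absolutely, and (2.3) is equivalent to

$$1*v=\kappa*(w-w(0)),\qquad\kappa(t)=\sum_\nu c_\nu e^{-\lambda_\nu t}. \tag{2.4}$$

Note that $\kappa\in L^1(0,\infty)$ and $\kappa(0+)=c$, and that $v|_{[0,t]}$ is determined by $w|_{[0,t]}$.

The transfer function of the bank is $H(s)=\sum_\nu c_\nu s/(s+\lambda_\nu)$. If $c_\nu=1$ and $\lambda_{\nu+1}\ge2\lambda_\nu$ for all $\nu\in\mathbb N$, then $c=\infty$ and, on the imaginary axis,

$$|H(s)|\le\sum_\nu\min\{1,|s|/\lambda_\nu\}\le2+\#\{\nu:\lambda_\nu\le|s|\}.$$

This bound is logarithmic for $\lambda_\nu=2^\nu$. It grows as slowly as desired if the $\lambda_\nu$ are spread further apart.

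The next lemma is a special case of the theory of resolvents of the first kind [10, Ch. 5]. We include a short proof.

**Lemma 2.5.** *If $c=\infty$, there is a nonnegative, nonincreasing $\ell\in L^1_{\rm loc}([0,\infty))$ such that, for continuous $w$ and $v\in L^\infty_{\rm loc}$,*

$$v=\mathcal Dw\quad\Longleftrightarrow\quad w=w(0)+\ell*v.$$

*Proof.* Let $H_M$ and $\kappa_M$ be the $M$-th partial sums of $H$ and $\kappa$. On the real axis, $H_M'>0$ away from the poles. So $H_M$ has a simple zero at the origin and one between any two consecutive poles. These $M$ points $-\mu_j\le0$ are all its zeros. Therefore

$$\frac1{H_M(s)}=\frac1{\kappa_M(0)}+\sum_{j=1}^M\frac{a_j}{s+\mu_j},\qquad a_j=\frac1{H_M'(-\mu_j)}>0.$$

Put $\ell_M(t)=\sum_ja_je^{-\mu_jt}$. Since $\kappa_M$ has Laplace transform $H_M(s)/s$, we obtain

$$\kappa_M/\kappa_M(0)+\kappa_M*\ell_M=1.$$

By monotonicity, $t\,\ell_M(t)\le\int_0^t\ell_M\le1/\kappa_M(t)\le1/\kappa_1(t)$. Helly's theorem gives a subsequence converging pointwise on $(0,\infty)$ to a nonnegative, nonincreasing $\ell$. The convergence holds in $L^1_{\rm loc}([0,\infty))$, because $\limsup_M\int_0^t\ell_M\le1/\kappa(t)$, and this tends to zero as $t\to0$.

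Moreover, $\kappa_M\to\kappa$ and $\kappa_M/\kappa_M(0)\to0$ in $L^1$. Thus $\kappa*\ell=1$ almost everywhere. Convolving (2.4) with $\ell$ and differentiating gives one implication. Convolving $w-w(0)=\ell*v$ with $\kappa$ gives the other. ∎

Every nonnegative, nonincreasing, locally integrable kernel $\ell$ satisfies $\int_0^t(\ell(s)-\ell(s+\sigma))\,ds\le\int_0^\sigma\ell$. Consequently,

$$\|(\ell*v)(t+\sigma)-(\ell*v)(t)\|\le2\|v\|_\infty\int_0^\sigma\ell(s)\,ds,\qquad t,\sigma\ge0. \tag{2.5}$$

A fractional derivative is nonnegative at a running maximum, see [13]. We need a vector version of this principle in which $\mathcal Dw$ is only measurable.

**Lemma 2.6.** *Consider any filter bank and $\hat k>0$. Let $w:[0,t_1]\to\mathbb B$ be continuous and $v=\mathcal Dw$, with $\|v+\hat k\gamma(w)\|\le U$ almost everywhere. Then*

$$\|\gamma(w(t))\|\le\max\{\|\gamma(w(0))\|,\,U/\hat k\},\qquad t\in[0,t_1].$$

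*Proof.* Let $\mu=\max\|w\|<1$. We may assume $\mu>\|w(0)\|$. Extend $w$ and $z_\nu$ by $w(0)$, and $v$ by zero, to negative times. Write $x^\sigma(t)=\sigma^{-1}\int_{t-\sigma}^tx(s)\,ds$. By (2.3) and variation of constants,

$$v^\sigma=\sum_\nu c_\nu(w^\sigma-z_\nu^\sigma),\qquad z_\nu^\sigma(t)=\int_0^\infty\lambda_\nu e^{-\lambda_\nu s}w^\sigma(t-s)\,ds.$$

Let $t_\sigma\in[0,t_1]$ maximize $\|w^\sigma\|$ over $(-\infty,t_1]$. Then $\|z_\nu^\sigma(t_\sigma)\|\le\|w^\sigma(t_\sigma)\|$ for all $\nu$. At $t_\sigma$ we therefore have

$$0\le\langle w^\sigma,v^\sigma\rangle. \tag{2.6}$$

Since $w^\sigma\to w$ uniformly, there is a sequence $\sigma\to0$ along which $t_\sigma\to t_*$ with $\|w(t_*)\|=\mu$. In particular $t_*>0$, so that eventually $\|v^\sigma+\hat k(\gamma\circ w)^\sigma\|\le U$ at $t_\sigma$. Passing to the limit in (2.6) yields $0\le U\mu-\hat k\mu^2/(1-\mu^2)$, which proves the claim. ∎

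## 3 Nonlinear systems with algebraic constraints

Let $0\le q\le m$, and let $\rho_i\in\mathbb N_0$ be the number of measured derivatives of $y_i$. Put

$$\mathbf y=\big(y_i^{(j)}\big)_{1\le i\le m,\ 0\le j\le\rho_i}\in\mathbb R^n,\qquad u_I=(u_1,\dots,u_q)^\top,\qquad u_{II}=(u_{q+1},\dots,u_m)^\top.$$

We consider the systems

$$\begin{aligned}\big(y_1^{(\rho_1+1)}(t),\dots,y_q^{(\rho_q+1)}(t)\big)^\top&=f\big(d(t),T(\mathbf y)(t),u_I(t)\big),\\0&=g\big(d(t),T(\mathbf y)(t),u_I(t),u_{II}(t)\big),\end{aligned} \tag{3.1}$$

with initial data $y_i|_{[-h,0]}=y_i^0\in C^{\rho_i}$, where $h\ge0$. For $h=0$ this means that $\mathbf y(0)$ is given. If $q=0$ or $q=m$, the empty block is omitted throughout. We use the operator class of [6, Def. 3.1].

**Definition 3.1.** An operator $T:C([-h,\infty),\mathbb R^n)\to L^\infty_{\rm loc}([0,\infty),\mathbb R^{n_T})$ belongs to $\mathbb T$ if the following hold.

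(i) If $x_1=x_2$ on $[-h,t)$, then $Tx_1=Tx_2$ on $[0,t)$.

(ii) For $t\ge0$ and $x\in C([-h,t],\mathbb R^n)$ there are $\tau,\delta,C>0$ such that
$$\|Tx_1-Tx_2\|_{L^\infty(t,t+\tau)}\le C\|x_1-x_2\|_{L^\infty(t,t+\tau)}$$
for all continuous extensions $x_1,x_2$ of $x$ that stay in $x(t)+\delta\mathbb B$ on $[t,t+\tau]$.

(iii) For each $C_1$ there is $C_2$ such that $\|x\|_\infty\le C_1$ implies $\|Tx\|_\infty\le C_2$.

By (i), $T$ also acts on functions defined on shorter intervals, and (iii) remains valid for them.

**Assumption 3.2.**

(i) $d\in L^\infty([0,\infty),\mathbb R^{n_d})$ and $T\in\mathbb T$.

(ii) $f$ is continuous and has the high-gain property of [4, Def. 1.2]. That is, there is $w_*\in(0,1)$ such that, for each nonempty compact $\Omega\subset\mathbb R^{n_d}\times\mathbb R^{n_T}$, the continuous function
$$\chi_\Omega(s)=\min\{-\langle w,f(d,\eta,sw)\rangle:\ (d,\eta)\in\Omega,\ w_*\le\|w\|\le1\}$$
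is unbounded above on $\mathbb R$.

(iii) $g$ is continuous, the sets
$$Z(d,\eta,u_I)=\{u_{II}\in\mathbb R^{m-q}:\ g(d,\eta,u_I,u_{II})=0\}$$
are nonempty and convex, and their union over any bounded set of arguments is bounded.

We call the control direction *positive* if each $\chi_\Omega$ is unbounded above on $(-\infty,0]$. The next property is needed only for additional regularity and for finite banks.

**Definition 3.3.** The constraint is *Lipschitz* if the second equation in (3.1) is equivalent to

$$u_{II}(t)=\zeta\big(d_0(t),\mathbf y(t),T_0(\mathbf y)(t),u_I(t)\big), \tag{3.2}$$

where $\zeta$ is locally Lipschitz, $d_0\in W^{1,\infty}$, the operator $T_0\in\mathbb T$ takes values in the locally Lipschitz functions, and $x\mapsto\frac{d}{dt}T_0x$ satisfies Definition 3.1 (iii).

**Remark 3.4.**

a) Every system satisfying [6, Ass. 3.2] is of this form, even if $\partial f_2/\partial y_{II}$ is unbounded. Take $\rho_i=r_i-1$ for $i\le q$ and $\rho_i=0$ otherwise. Let $d=(d_1,\dots,d_5)$ and $T(\mathbf y)=(T_1\mathbf y,T_2y,\mathbf y)$. There $f=f_1+\Gamma_Iu_I$ with continuous $f_1,\Gamma_I$ and $\Gamma_I+\Gamma_I^\top>0$, so $\chi_\Omega(s)\to\infty$ as $s\to-\infty$. Equation (1.1) has the unique solution
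$$u_{II}=-f_4^{-1}(f_2+f_3+\Gamma_{II}u_I).$$
This constraint is Lipschitz. Indeed, [6] assumes that $f_2,f_3,f_4,\Gamma_{II}\in C^1$, that $d_3,d_4,d_5\in W^{1,\infty}$, and that $\frac d{dt}T_2y=z(y,\tilde Ty)$ with $z$ continuous and $\tilde T\in\mathbb T$.

b) Assumption 3.2 allows $f_4$ to be any continuous, pointwise invertible matrix function. It also allows constraints $0=g_0(d,\eta,u_I)+\beta(u_{II})$, where $g_0$ is continuous and $\beta$ acts componentwise by continuous, nondecreasing surjections of $\mathbb R$. Dead zones are of this type.

c) Consider a right-invertible linear DAE with $m$ inputs, $m$ outputs and asymptotically stable zero dynamics. By [6, Thm. 2.5, Rem. 2.6], its input-output equations are
$$\dot\eta=Q\eta+A_{12}y,\qquad u=P(\tfrac d{dt})y-A_{21}\eta,$$
with a Hurwitz matrix $Q$ and a polynomial matrix $P$. They satisfy Assumption 3.2 with $q=0$ if $\rho_i$ is at least the degree of the $i$-th column of $P$. Neither a truncated vector relative degree nor a sign condition is then needed. The price is one more measured derivative in each channel of positive degree. As in the nonlinear class of [6], the remaining state components, which are combinations of derivatives of $y$, are not part of the model.

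## 4 Funnel control

### 4.1 Control objective

Given a reference signal $y_{\rm ref}$, let $e=y-y_{\rm ref}$. We seek a causal feedback from the signals $e_i^{(j)}$, $j\le\rho_i$, such that

$$\varphi_{i0}(t)|e_i(t)|<1,\qquad t\ge0,\quad i=1,\dots,m,$$

for prescribed functions $\varphi_{i0}$. The input, the gains and $\mathbf y$ are to remain bounded. Of the system, the feedback may use only the integers $q,\rho_1,\dots,\rho_m$.

### 4.2 Controller design

Choose a filter bank, a number $\hat k>0$, and constants $o_{ij}\in\mathbb R$ with $o_{i0}=0$. With $w_{i,-1}=0$, the controller is

$$\boxed{\begin{aligned}w_{ij}&=\varphi_{ij}\,e_i^{(j)}+\gamma(w_{i,j-1})-o_{ij},\qquad i=1,\dots,m,\quad j=0,\dots,\rho_i,\\w_I&=(w_{i\rho_i})_{i\le q},\qquad k_I=\frac1{1-\|w_I\|^2},\qquad u_I=N(k_I)\,w_I,\\w_{II}&=(w_{i\rho_i})_{i>q},\qquad k_{II}=\frac{\hat k}{1-\|w_{II}\|^2},\qquad u_{II}=-k_{II}w_{II}-\mathcal Dw_{II}.\end{aligned}} \tag{4.1}$$

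Let $J$ be the set of index pairs $(i,j)$ with $i\le q$ or $j<\rho_i$. Then $w=(w_{ij})$ splits as $(w_J,w_{II})$. The design data are subject to the following conditions.

- **(D1)** $y_{{\rm ref},i}\in W^{\rho_i+1,\infty}$ for $i\le q$, and $y_{{\rm ref},i}\in C^{\rho_i}\cap W^{\rho_i,\infty}$ for $i>q$.
- **(D2)** Each $\varphi_{ij}$ is continuous with positive infimum. The functions $\varphi_{i\rho_i}$ equal a common $\varphi_I$ for $i\le q$ and a common $\varphi_{II}$ for $i>q$.
- **(D3)** For $(i,j)\in J$, $\varphi_{ij}$ is locally Lipschitz and $\dot\varphi_{ij}/\varphi_{ij}\in L^\infty$. For $j<\rho_i$, the quotient $\varphi_{ij}/\varphi_{i,j+1}$ and its reciprocal are bounded.
- **(D4)** $N:[0,\infty)\to\mathbb R$ is continuous and surjective, for instance $N(s)=s\sin s$. If the control direction is positive, $N(s)=-s$ is also admitted.

Some statements additionally use the following condition.

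- **(D5)** $N$, $\varphi_{II}$ and $y_{{\rm ref},i}^{(\rho_i)}$, $i>q$, are locally Lipschitz.

Finally, let

$$\mathcal O=\{w\in\mathbb R^n:\ \|w_I\|<1,\ \|w_{II}\|<1,\ |w_{ij}|<1\text{ for }j<\rho_i\}.$$

**Remark 4.1.**

a) A *solution* of (3.1), (4.1) on $[-h,\omega)$, $\omega\in(0,\infty]$, is a pair $(y,u)$ with the following properties. Each $y_i\in C^{\rho_i}$ extends the initial data, and $y_i^{(\rho_i)}$ is locally absolutely continuous on $[0,\omega)$ for $i\le q$. Moreover, $u\in L^\infty_{\rm loc}([0,\omega))$, $w(t)\in\mathcal O$ for all $t\in[0,\omega)$, and the equations hold almost everywhere. The solution is *global* if $\omega=\infty$.

b) For a Lipschitz constraint, the initial data are *consistent* if (3.2) holds at $t=0$ with $u_I(0)$ from (4.1) and $u_{II}(0)=-\hat k\gamma(w_{II}(0))$. The value $T_0(\mathbf y)(0)$ is determined by the initial data, by Definition 3.1 (i), (ii). Consistency does not depend on the bank.

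**Remark 4.2.**

a) The offsets $o_{ij}$ can be computed successively from the measurements at $t=0$ so that $w_{ij}(0)=0$ for $j\ge1$. Then $w(0)\in\mathcal O$ only requires the tracking errors to start in their funnels, with the channels of a block that have $\rho_i=0$ measured jointly. This follows from the initial condition in [6, Thm. 4.3].

b) The funnel functions in [6] are bounded, have bounded derivatives, and may vanish at $t=0$. Replace each of them by $\max\{\varphi,\varepsilon\}$, where $\varepsilon>0$ and $\varepsilon\|e(0)\|<1$. This narrows the funnels, keeps the initial error inside them, and gives (D2) and (D3). With $N(s)=-s$, all data admitted in [6] then satisfy (D1)–(D5).

c) Unbounded funnel functions are allowed. If $\rho_i=0$ for all $i>q$, then $\varphi_{II}$ may be any continuous function with positive infimum, however fast it grows.

### 4.3 Feasibility of funnel control

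By Remarks 3.4 a) and 4.2, the following theorem applies to all systems, reference signals, error funnels and initial values of [6, Thm. 4.3]. Its third statement recovers the weak differentiability that is part of the solution concept there.

**Theorem 4.3.** *Let (3.1) satisfy Assumption 3.2, and let (D1)–(D4) hold. Choose any $\hat k>0$ and any filter bank with $c=\infty$. For all initial data with $w(0)\in\mathcal O$, the closed loop (3.1), (4.1) has a solution, and each solution extends to a global one. Every global solution has the following properties.*

1. *The functions $\mathbf y$, $u$, $k_I$, $k_{II}$ and $\mathcal Dw_{II}$ are essentially bounded, and all filter states remain in $\mathbb B$.*
2. *There is $\theta<1$ that bounds $\|w_I\|$, $\|w_{II}\|$ and all $|w_{ij}|$. In particular,*
$$\varphi_{i0}(t)|e_i(t)|\le\theta,\qquad t\ge0,\quad i=1,\dots,m.$$
3. *If the constraint is Lipschitz and (D5) holds, then $\mathbf y|_{[0,\infty)}$ is locally absolutely continuous, and $\sum_\nu c_\nu(w_{II}-z_\nu)$ converges absolutely in $L^1_{\rm loc}$. If the initial data are also consistent, then $\mathbf y|_{[0,\infty)}$ is locally Lipschitz, and the series converges locally uniformly.*

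In [6], the constraint is differentiated, and (1.2) makes the resulting Jacobian invertible. We instead invert $\mathcal D$, which turns the constraint into a Volterra inclusion. Steps 2a and 2c below adapt arguments from [4].

*Proof.* We fix bounded Borel representatives of $d$, $\dot\varphi_{ij}/\varphi_{ij}$ and the derivatives of $y_{\rm ref}$. The letter $C$ denotes constants that may change between steps.

*Step 1: Existence and continuation.*

*Step 1a: Reformulation.* Put

$$x_{ij}(w)=w_{ij}+o_{ij}-\gamma(w_{i,j-1}),\qquad\Psi_{ij}(t,w)=y_{{\rm ref},i}^{(j)}(t)+\frac{x_{ij}(w)}{\varphi_{ij}(t)}.$$

The map $\Psi$ is continuous on $[0,\infty)\times\mathcal O$, and the first line of (4.1) says that $\mathbf y(t)=\Psi(t,w(t))$. Write $u_I(w)$ for the feedback in (4.1) and $f^i$ for the components of $f$. With $F_{i,-1}=0$, define $F=(F_{ij})_{(i,j)\in J}$ as a function of $(t,w,\eta)$ by

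$$F_{ij}=\frac{\dot\varphi_{ij}}{\varphi_{ij}}x_{ij}+\gamma'(w_{i,j-1})F_{i,j-1}+\begin{cases}\dfrac{\varphi_{ij}}{\varphi_{i,j+1}}\,x_{i,j+1},&j<\rho_i,\\[2mm]\varphi_I\big(f^i(d,\eta,u_I(w))-y_{{\rm ref},i}^{(\rho_i+1)}\big),&j=\rho_i.\end{cases} \tag{4.2}$$

By the chain rule and induction on $j$, the equation $\dot w_J=F$ holds if, and only if, the derivative of $\Psi_{ij}(t,w(t))$ equals $\Psi_{i,j+1}$ for $j<\rho_i$ and equals $f^i$ for $j=\rho_i$, $i\le q$.

Now set

$$\mathcal V(t,w,\eta)=\{F(t,w,\eta)\}\times\big(-\hat k\gamma(w_{II})-Z(d(t),\eta,u_I(w))\big),\qquad\mathcal L(t)=\operatorname{diag}\big(I,\ell(t)I_{m-q}\big).$$

By Lemma 2.5, solutions of the closed loop correspond exactly to continuous $\mathcal O$-valued functions $w$ with

$$w=w(0)+\mathcal L*\mathbf v,\qquad\mathbf v(t)\in\mathcal V\big(t,w(t),T(\mathbf y)(t)\big)\ \text{ a.e.} \tag{4.3}$$

for some $\mathbf v\in L^\infty_{\rm loc}$. Here $\mathbf y$ equals the initial data on $[-h,0]$ and $\Psi(\cdot,w)$ afterwards.

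The map $Z$ has a closed graph and is locally bounded. Hence it is upper semicontinuous with nonempty, compact, convex values. By the Kuratowski–Ryll-Nardzewski theorem it has a Borel selection. Consequently, $\mathcal V$ has a Borel selection and compact, convex values. It is upper semicontinuous in $(w,\eta)$ for each $t$, and it is bounded on compact subsets of $[0,\infty)\times\mathcal O\times\mathbb R^{n_T}$.

*Step 1b: Continuation from a compact interval.* Suppose that (4.3) holds on $[0,t_0]$ with bounded $\mathbf v$, where $t_0=0$ is allowed. By (2.5), the function

$$p(t)=w(0)+\int_0^{t_0}\mathcal L(t-s)\mathbf v(s)\,ds,\qquad t\ge t_0,$$

is continuous, and $p(t_0)=w(t_0)$. Let

$$\mathcal B=\{\tilde w\in C([t_0,t_0+\tau],\mathbb R^n):\ \tilde w(t_0)=w(t_0),\ \|\tilde w-w(t_0)\|_\infty\le\delta\}.$$

For $\tilde w\in\mathcal B$, let $\tilde{\mathbf y}$ equal $\mathbf y$ up to $t_0$, equal $\Psi(\cdot,\tilde w)$ on $[t_0,t_0+\tau]$, and be constant afterwards.

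Choose $\delta$ and $\tau$ so small that the closed $\delta$-ball about $w(t_0)$ lies in $\mathcal O$ and Definition 3.1 (ii) applies to all $\tilde{\mathbf y}$. Then $\tilde w\mapsto T(\tilde{\mathbf y})$ is continuous from $\mathcal B$ to $L^\infty(t_0,t_0+\tau)$. By Definition 3.1 (iii), the sets $\mathcal V(t,\tilde w(t),T(\tilde{\mathbf y})(t))$ are bounded almost everywhere by a constant $C$. This constant is independent of $\tilde w$ and remains valid when $\tau$ is decreased. Decrease $\tau$ until

$$\max_{t_0\le t\le t_0+\tau}\|p(t)-w(t_0)\|+C\int_0^\tau(1+\ell(s))\,ds\le\delta.$$

Let $\mathcal A(\tilde w)$ be the set of functions

$$t\mapsto p(t)+\int_{t_0}^t\mathcal L(t-s)\tilde{\mathbf v}(s)\,ds,$$

where $\tilde{\mathbf v}$ is a measurable selection of $\mathcal V(\cdot,\tilde w,T(\tilde{\mathbf y}))$. This is a nonempty convex subset of $\mathcal B$. By (2.5) and the Arzelà–Ascoli theorem, the range of $\mathcal A$ is relatively compact.

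To see that the graph of $\mathcal A$ is closed, let $\tilde w_k\to\tilde w$ and $\hat w_k\to\hat w$, where $\hat w_k\in\mathcal A(\tilde w_k)$ is generated by $\tilde{\mathbf v}_k$. A subsequence of $(\tilde{\mathbf v}_k)$ converges weak-star in $L^\infty$ to some $\tilde{\mathbf v}$. This limit generates $\hat w$, because $\mathcal L$ is locally integrable. Upper semicontinuity gives

$$\operatorname{dist}\big(\tilde{\mathbf v}_k(t),\mathcal V(t,\tilde w(t),T(\tilde{\mathbf y})(t))\big)\to0\quad\text{a.e.}$$

By Mazur's lemma in $L^2$, suitable convex combinations of the tails of the subsequence converge to $\tilde{\mathbf v}$ almost everywhere. The values of $\mathcal V$ are closed and convex, so $\tilde{\mathbf v}$ is a selection. Thus $\hat w\in\mathcal A(\tilde w)$.

The Bohnenblust–Karlin theorem [7] states that a set-valued self-map of a nonempty, closed, convex subset of a Banach space has a fixed point if it has nonempty convex values, a closed graph and a relatively compact range. A fixed point of $\mathcal A$ continues the solution to $[0,t_0+\tau]$.

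Taking $t_0=0$ gives a solution. By Zorn's lemma, each solution has a maximal extension.

*Step 2: Bounds.* Consider any solution on $[-h,\omega)$. This step is valid for every filter bank.

*Step 2a: The functions $\gamma(w_{ij})$ and $\dot w_{ij}$ are bounded for $j<\rho_i$.* We use induction on $j$, the case $j=-1$ being trivial. By the induction hypothesis and $|w_{ij}|<1$, the first two terms in (4.2) are bounded. Since $|w_{i,j+1}|<1$, condition (D3) gives

$$\Big|\dot w_{ij}+\frac{\varphi_{ij}}{\varphi_{i,j+1}}\gamma(w_{ij})\Big|\le C. \tag{4.4}$$

With $b=\inf\varphi_{ij}/\varphi_{i,j+1}>0$, we obtain $w_{ij}\dot w_{ij}\le|w_{ij}|(C-b|\gamma(w_{ij})|)$. Hence

$$|\gamma(w_{ij})|\le\max\{|\gamma(w_{ij}(0))|,\,C/b\}.$$

Then (4.4) bounds $\dot w_{ij}$.

*Step 2b: The functions $\mathbf y$ and $T(\mathbf y)$ are bounded.* By Step 2a, all $x_{ij}$ with $j\le\rho_i$ are bounded. So $\mathbf y=\Psi(\cdot,w)$ is bounded by (D1) and (D2). By Definition 3.1 (iii), $(d,T(\mathbf y))$ lies in a compact set $\Omega$ almost everywhere.

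*Step 2c: The gain $k_I$ is bounded.* By (4.2), Step 2a and $\inf\varphi_I>0$,

$$\tfrac12\tfrac d{dt}\|w_I\|^2\le\varphi_I\big(C-\chi_\Omega(N(k_I))\big)$$

almost everywhere on the set where $\|w_I\|\ge w_*$. By (D4), the continuous function $\chi_\Omega\circ N$ is unbounded above on $[0,\infty)$. We can therefore choose $k_*>1$ with

$$\chi_\Omega(N(k_*))>C,\qquad\theta_I:=\sqrt{1-1/k_*}>\max\{w_*,\|w_I(0)\|\}.$$

Suppose that $\|w_I\|$ reaches $\theta_I$ for the first time at $t_1$. By continuity, the differential inequality makes $\|w_I\|$ decrease on an interval ending at $t_1$. This is impossible. Hence $\|w_I\|<\theta_I$, and $k_I$ and $u_I$ are bounded.

*Step 2d: The gain $k_{II}$ is bounded.* Almost everywhere, $u_{II}\in Z(d,T(\mathbf y),u_I)$. Steps 2b and 2c and Assumption 3.2 (iii) give $\|u_{II}\|\le U$ for some $U$. Since $\mathcal Dw_{II}+\hat k\gamma(w_{II})=-u_{II}$, Lemma 2.6 yields

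$$\|\gamma(w_{II}(t))\|\le\max\{\|\gamma(w_{II}(0))\|,\,U/\hat k\},\qquad t\in[0,\omega). \tag{4.5}$$

Thus $k_{II}$ and $\mathcal Dw_{II}$ are bounded. The filter states are averages of values of $w_{II}$, so they lie in $\mathbb B$.

All these bounds are independent of the solution and of $\omega$. Those in Steps 2a–2c, and $U$, are also independent of $\hat k$ and of the bank.

*Step 3: Maximal solutions are global.* Suppose that a maximal solution has $\omega<\infty$. By Step 2, $w$ stays in a compact subset of $\mathcal O$, and $\mathbf v$ in (4.3) is essentially bounded on $[0,\omega)$. By (2.5), $w$ extends continuously to $\omega$, with $w(\omega)\in\mathcal O$. Step 1b continues the solution beyond $\omega$, a contradiction. Statements 1 and 2 now follow from Step 2.

*Step 4: Regularity.* Let the constraint be Lipschitz and let (D5) hold. For $\xi=(w_J,\eta_0)$ put

$$G(t,\xi,w_{II})=\zeta\big(d_0(t),\Psi(t,w),\eta_0,u_I(w)\big). \tag{4.6}$$

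This function is locally Lipschitz, and so is $\xi(t)=(w_J(t),T_0(\mathbf y)(t))$. Fix $t_1>0$. The function $v=\mathcal Dw_{II}$ has the continuous representative $-\hat k\gamma(w_{II})-G(\cdot,\xi,w_{II})$, which satisfies

$$\|v(t)-v(s)\|\le C\big(|t-s|+\|w_{II}(t)-w_{II}(s)\|\big),\qquad s,t\in[0,t_1]. \tag{4.7}$$

Consistency means that $v(0)=0$.

Extend $v$ by zero and $w_{II}$ by $w_{II}(0)$ to negative times, and let $\Delta_\sigma x=x-x(\cdot-\sigma)$. By (4.7),

$$\|\Delta_\sigma v(t)\|\le C\big(\sigma+\|\Delta_\sigma w_{II}(t)\|\big)+\|v(0)\|\,\mathbf 1_{[0,\sigma)}(t),\qquad t\in[0,t_1].$$

Split $\ell=\ell_1+\ell_2$ with $\ell_2=\min\{\ell,R\}$, where $R$ is so large that $C\|\ell_1\|_{L^1(0,t_1)}\le\frac12$. Then

$$\Delta_\sigma w_{II}=\ell_1*\Delta_\sigma v+\Delta_\sigma(\ell_2*v).$$

By (2.5), the last term is bounded by $2R\sigma\|v\|_\infty$. For $r\in\{1,\infty\}$, Young's inequality gives

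$$\|\Delta_\sigma w_{II}\|_{L^r(0,t_1)}\le\tfrac12\|\Delta_\sigma w_{II}\|_{L^r(0,t_1)}+C'\big(\sigma+\|v(0)\|\sigma^{1/r}\big),$$

with $C'$ independent of $\sigma$. If $v(0)=0$, the case $r=\infty$ shows that $w_{II}$ is Lipschitz on $[0,t_1]$.

In general, the case $r=1$ bounds the variation of the averages $w_{II}^\sigma$ uniformly in $\sigma$, because their derivatives are $\Delta_\sigma w_{II}/\sigma$. Hence $w_{II}$ has bounded variation, and by (4.7) so has $v$. Let $dv$ be the Stieltjes measure of $v$, including the mass $v(0)$ at zero. Then $w_{II}-w_{II}(0)=1*(\ell*dv)$ with $\ell*dv\in L^1(0,t_1)$. So $w_{II}$ is absolutely continuous.

In both cases, $\mathbf y=\Psi(\cdot,w)$ inherits the regularity of $w_{II}$. Finally, $w_{II}-z_\nu=e^{-\lambda_\nu\cdot}*\dot w_{II}$, so that

$$\|w_{II}-z_\nu\|_{L^r(0,t_1)}\le\lambda_\nu^{-1}\|\dot w_{II}\|_{L^r(0,t_1)}.$$

Since $\sum_\nu c_\nu/\lambda_\nu<\infty$, the series converges as claimed. ∎

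An implementation can contain only finitely many filters. By Theorem 2.2, no fixed number serves all systems. For a given system, however, a sufficiently long truncation works.

**Theorem 4.4.** *Let (3.1) satisfy Assumption 3.2 and have a Lipschitz constraint. Let (D1)–(D5) hold, and fix initial data with $w(0)\in\mathcal O$. There is $\Lambda\ge0$, independent of $\hat k$ and of the bank, with the following property. If the bank is finite or empty, the initial data are consistent, and*

$$\hat k+c>\Lambda,$$

*then the closed loop has a solution, and each solution extends to a global one. Global solutions satisfy statements 1 and 2 of Theorem 4.3, and $\mathbf y|_{[0,\infty)}$ is locally Lipschitz.*

*Proof.* *Step 1: Choice of $\Lambda$.* Steps 2a–2c above confine $\xi=(w_J,T_0(\mathbf y))$ to a compact set that contains its initial value and is independent of $\hat k$ and of the bank. Let $\Xi$ be a compact convex neighbourhood of this set on which (4.6) is defined.

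The map $\Psi$ is affine in $w_{II}$. The functions $d_0$, $y_{{\rm ref},i}^{(j)}$ and $1/\varphi_{ij}$ are bounded. Hence $G$ is bounded on $[0,\infty)\times\Xi\times\mathbb B$ and uniformly Lipschitz in its last argument. On bounded time intervals, it is Lipschitz in all arguments. Take any $\Lambda\ge0$ such that

$$\langle a-\tilde a,\,G(t,\xi,a)-G(t,\xi,\tilde a)\rangle\ge-\Lambda\|a-\tilde a\|^2 \tag{4.8}$$

for all $t\ge0$, $\xi\in\Xi$ and $a,\tilde a\in\mathbb B$.

*Step 2: Solving the constraint.* With $a=w_{II}(t)$ and $b=\sum_\nu c_\nu z_\nu(t)$, the closed-loop constraint reads

$$ca+\hat k\gamma(a)+G(t,\xi,a)-b=0.$$

The left-hand side is strongly monotone in $a$, with modulus $\hat k+c-\Lambda>0$. Its inner product with $a$ is positive on spheres of radius close to one. By Brouwer's theorem and monotonicity, it has exactly one zero $a=\Theta(t,\xi,b)\in\mathbb B$. Strong monotonicity also shows that $\Theta$ is Lipschitz on $[0,t_1]\times\Xi\times\mathbb R^{m-q}$ for each $t_1$.

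*Step 3: Continuation.* Let a solution be given on $[0,t_0]$. The constraint holds at $t_0$, by consistency if $t_0=0$ and by continuity otherwise. Take $\mathcal B$ as in Step 1b above, such that Definition 3.1 (ii) also applies to $T_0$. For $\tilde w\in\mathcal B$, with associated filter states $\tilde z_\nu$, define

$$\begin{aligned}\hat w_J(t)&=w_J(t_0)+\int_{t_0}^tF\big(s,\tilde w(s),T(\tilde{\mathbf y})(s)\big)\,ds,\\\hat w_{II}(t)&=\Theta\Big(t,\big(\hat w_J(t),T_0(\tilde{\mathbf y})(t)\big),\sum_\nu c_\nu\tilde z_\nu(t)\Big).\end{aligned}$$

The functions $\hat w_J$, $T_0(\tilde{\mathbf y})$ and $\tilde z_\nu$ are Lipschitz in $t$, with constants independent of $\tilde w$ and of small $\tau$. For $\tilde z_\nu$, the constant is $2\lambda_\nu$. For small $\tau$, the second argument of $\Theta$ therefore stays in $\Xi$. Moreover, the functions $\hat w$ are uniformly Lipschitz, and $\hat w(t_0)=w(t_0)$.

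After decreasing $\tau$, the map $\tilde w\mapsto\hat w$ sends $\mathcal B$ into a compact subset of $\mathcal B$. It is continuous by Definition 3.1 (ii) and dominated convergence. Schauder's theorem gives a fixed point, which continues the solution.

Along any solution, $w_J$ and $w_{II}=\Theta(\cdot,\xi,b)$ are Lipschitz on bounded time intervals. If $\omega<\infty$, then $w$ has a limit at $\omega$. This limit lies in $\mathcal O$ by Step 2 of the previous proof, so the solution can be continued. Hence maximal solutions are global, and the same step gives statements 1 and 2. ∎

**Remark 4.5.**

a) For (2.1), the controller (4.1) has finite instantaneous gain whenever $c<\infty$. By Theorems 2.2 and 4.3, it works for the whole class of [6] if, and only if, $c=\infty$.

b) Consider (2.1) with $\varphi_{II}\equiv1$ and $\|f_2'\|\le L$. Then (4.8) holds with $\Lambda=L$, so a finite bank succeeds for consistent initial data if $\hat k+c>L$. On the other hand, $\|y\|\le\delta$ implies $\|z_\nu(t)\|\le\delta(1-e^{-\lambda_\nu t})$, so the instantaneous gain is at most $\hat k+c$. If $\hat k+c<L$, Theorem 2.2 provides such a system for which the controller fails. The threshold is thus sharp on this class; we leave the case of equality open.

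## 5 An example

Consider a tunnel diode with voltage $y$, in parallel with a sinusoidal load and fed by the current $u$:

$$u(t)=a\big(y(t)^3-y(t)\big)+a\sin t,\qquad y(0)=0. \tag{5.1}$$

The parameter $a>0$ is unknown. We take $y_{\rm ref}=0$ and $\varphi_{II}\equiv1$, so the initial value is consistent.

The static feedback $u=-\hat k\gamma(y)$ of [6] leads to

$$S(y(t))=-a\sin t,\qquad S(y)=\frac{y\,\big(\hat k-a(1-y^2)^2\big)}{1-y^2}.$$

Let $a>\hat k$. Near zero, $S(y)<0$ holds exactly for $y>0$. A continuous solution is therefore positive for small $t>0$, and it cannot return to zero before $t=\pi$. But $S(y)>-ay(1-y^2)>-a/2$ on $(0,1)$. Hence no continuous solution reaches $t=\pi/6$.

Now add the bank $c_\nu=1$, $\lambda_\nu=2^\nu$. By Theorem 4.3, the closed loop has a global, locally Lipschitz solution for every $a>0$ and every $\hat k>0$. From (5.1) we get $|u|\le3a/2$, and (4.5) gives

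$$\frac{|y(t)|}{1-y(t)^2}\le\frac{3a}{2\hat k},\qquad t\ge0.$$

Condition (4.8) holds with $\Lambda=a$. By Theorem 4.4, the first $M$ filters achieve the same bounds as soon as $M>a-\hat k$.

In this example, $c_\nu(y-z_\nu)$ is the current through a conductance $c_\nu$ in series with a capacitance $c_\nu/\lambda_\nu$. The bank is a parallel connection of such branches, with finite total capacitance and infinite total conductance.

## References

1. Berger, T.: Zero dynamics and funnel control of general linear differential-algebraic systems. ESAIM Control Optim. Calc. Var. **22**, 371–403 (2016)
2. Berger, T., Ilchmann, A., Reis, T.: Zero dynamics and funnel control of linear differential-algebraic systems. Math. Control Signals Syst. **24**, 219–263 (2012)
3. Berger, T., Ilchmann, A., Reis, T.: Funnel control for nonlinear functional differential-algebraic systems. In: Proceedings of the MTNS 2014, pp. 46–53. Groningen (2014)
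4. Berger, T., Ilchmann, A., Ryan, E.P.: Funnel control of nonlinear systems. Math. Control Signals Syst. **33**, 151–194 (2021)
5. Berger, T., Ilchmann, A., Ryan, E.P.: Funnel control – a survey. arXiv:2310.03449
6. Berger, T., Lê, H.H., Reis, T.: Vector relative degree and funnel control for differential-algebraic systems. arXiv:2001.05391 (2020)
7. Bohnenblust, H.F., Karlin, S.: On a theorem of Ville. In: Contributions to the Theory of Games, pp. 155–160. Princeton University Press (1950)
8. Bunse-Gerstner, A., Mehrmann, V., Nichols, N.K.: Regularization of descriptor systems by derivative and proportional state feedback. SIAM J. Matrix Anal. Appl. **13**, 46–67 (1992)
9. Chua, L.O., Deng, A.-C.: Impasse points. Part I: Numerical aspects. Int. J. Circuit Theory Appl. **17**, 213–235 (1989)
10. Gripenberg, G., Londen, S.-O., Staffans, O.: Volterra Integral and Functional Equations. Cambridge University Press (1990)
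11. Ilchmann, A., Ryan, E.P., Sangwin, C.J.: Tracking with prescribed transient behaviour. ESAIM Control Optim. Calc. Var. **7**, 471–493 (2002)
12. Kochubei, A.N.: General fractional calculus, evolution equations, and renewal processes. Integral Equations Operator Theory **71**, 583–600 (2011)
13. Luchko, Y., Yamamoto, M.: General time-fractional diffusion equation: some uniqueness and existence results for the initial-boundary-value problems. Fract. Calc. Appl. Anal. **19**, 676–695 (2016)
14. Montseny, G.: Diffusive representation of pseudo-differential time-operators. ESAIM Proc. **5**, 159–175 (1998)
15. Sastry, S.S., Desoer, C.A.: Jump behavior of circuits and systems. IEEE Trans. Circuits Syst. **28**, 1109–1124 (1981)
16. Schaa, J., Berger, T.: Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777 (2026)
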